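\documentclass[paper=a4,fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{Sampling Markov Models under Grammars with Copying:
Polynomial Algorithms for Bounded Dimension and Arbitrary Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study homogeneous Markov models conditioned on membership in a grammar whose
rules may copy words, namely a parallel multiple context-free grammar with at
most two non-terminals per right-hand side. For grammars of bounded dimension and
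arbitrary ambiguity, we give a perfect sampler running in expected polynomial
time, and a fully polynomial randomized approximation scheme for the
normalization constant. A bounded number of hidden states is allowed. Earlier
schemes cover context-free grammars and DNNF circuits, whereas our class contains
a fixed language that needs DNNF circuits of size $2^{\Omega(\sqrt n)}$. Unless
$\mathrm{NP}=\mathrm{RP}$, neither of the two bounds, nor homogeneity, can be
dropped. We also show that computing the normalization constant exactly is
\#P-hard for the weakly ambiguous grammars of Rivaud and Pachet.
\end{abstract}

\section{Introduction}

A Markov model sees only a bounded window of the sequence it generates, so any
large-scale form has to be imposed from outside. Rivaud and Pachet \cite{RP}
examined two ways of doing this: equalities between positions, which produce
repetitions, and membership in a context-free grammar (CFG), which produces
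nesting. In both cases one wants the probability $Z$ that a sequence of length $n$
satisfies the constraint, and a sample from the conditional distribution. Their
main result is a polynomial dynamic program for \emph{weakly ambiguous} CFGs,
those whose non-terminals generate pairwise disjoint languages.

Ambiguity is now much better understood. Exact inference is tractable for
unambiguous grammars and hard already for 2-ambiguous ones \cite{MH,AMRS}. For
approximate counting, the quasi-polynomial algorithm of Gore et al.\ \cite{Gore}
was followed by a fully polynomial randomized approximation scheme (FPRAS) for
automata \cite{ACJR}, later extended to hidden Markov weights \cite{SMhmm}. Meel
and de Colnet \cite{MdC} obtained an FPRAS and an almost uniform sampler for all
CFGs, and for circuits in decomposable negation normal form (DNNF). Vatsa and
Eiers \cite{VE} gave a simpler scheme that allows weights, and Sun and Meel
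\cite{SM} reduced the dependence on $n$ to $n^5$.

In this paper we go beyond these classes, to grammars that combine nesting with
repetition. In a parallel multiple context-free grammar \cite{Seki}, a
non-terminal derives tuples of words and a rule may copy a word several times.
Which positions are equal then depends on the derivation. For homogeneous models,
tuples of bounded dimension and rules with at most two arguments, we give an FPRAS
and a perfect sampler, with no assumption on ambiguity
(Theorem~\ref{thm:main}). Compiling to a DNNF cannot give this result
(Proposition~\ref{prop:limits}). Our polynomials have high degree, and we do not
improve the known running times for CFGs. We only approximate $Z$, and this is
necessary: the exact algorithm stated in \cite{RP} cannot be correct unless
$\mathrm{FP}=\#\mathrm{P}$ (Proposition~\ref{prop:weak}).

The schemes of \cite{MdC,VE,SM} rely on the fact that replacing a subtree of a
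derivation is an injective operation on words. Copying destroys this fact. Suppose
that a non-terminal derives all pairs $(u,u)$ with $u\in\{0,1\}^\ell$, and a single
pair of distinct words of length $\ell$. Suppose that the grammar then writes
$2\ell$ blocks, each a copy of either component. The diagonal pairs give $2^\ell$
words in total. The exceptional pair gives $4^\ell$, and a small uniform sample of
pairs will miss it. Our main tool (Lemma~\ref{lem:generic}) confines such collapses
to polynomially many hyperplanes, once words are read as integers. The algorithm
protects exceptional tuples by linear algebra, without ever finding these
hyperplanes.

Several ingredients are borrowed. Canonical derivations and the sum over shared
subtrees come from \cite{MdC}, individual sampling weights from \cite{SM}, and the
analysis by planted runs from \cite{VE}. Planted runs also underlie particle Markov
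chain methods \cite{ADH}. Treating word equations of fixed lengths by linear
algebra follows Saarela \cite{Saarela}. Sampling according to successively removed
bases is adapted from graph sparsification \cite{NI,FHHP}. The last step, from
rapid mixing to perfect sampling, uses the idea of G\"obel et al.\ \cite{GLMP}.

\section{Markov Sequences under Copying Constraints}

\paragraph{Homogeneous model:}
Let $\A=\{0,\dots,\beta-1\}$ with $\beta\ge2$. A model of order $m\ge1$ with $h$
hidden states is given by explicit tables of row vectors $\alpha(u)\in\Q_{\ge0}^h$
for $u\in\A^m$, and of matrices $T(u)\in\Q_{\ge0}^{h\times h}$ for $u\in\A^{m+1}$.
A word of length $n\ge\max(m,2)$ has weight
\[
P(w)=\alpha(w_1\cdots w_m)\,T(w_1\cdots w_{m+1})\cdots T(w_{n-m}\cdots w_n)\,\mathbf 1 .
\]
The Markov models of \cite{RP} have $h=1$. Zero entries are allowed, and the
weights need not sum to one.

\paragraph{Grammar with copying:}
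A \emph{copying grammar of dimension $d$} is a parallel multiple context-free
grammar of the following form. Each non-terminal $A$ has a dimension between $1$
and $d$, and the start symbol $S$ has dimension $1$. A rule is
$A\to f(B_1,\dots,B_r)$ with $0\le r\le2$. Here $f$ is a tuple of $\dim A$ words
over letters and variables, with one variable for each component of each argument.
A variable may occur any number of times. The sets of tuples $L(A)$ are the least
sets closed under substitution in the rules.

A CFG in Chomsky normal form has $d=1$ and no repeated variable. The rule
$A\to\xi_1\xi_1\xi_2\xi_1(B,C)$ describes the musical form \textsc{aaba}. Mirror
copies are obtained by carrying the reversal of each component, which doubles $d$.
Rules with $r>2$ arguments can be simulated in dimension $rd$, by collecting the
arguments in one tuple.

Put $Z=\sum_{w\in L(S)\cap\A^n}P(w)$. Each word is counted once, however many
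derivations it has. If $Z>0$, put $\pi(w)=P(w)/Z$ on $L(S)\cap\A^n$. Let $N$ be $n$
plus the bit size of the grammar and the model.

\begin{theorem}\label{thm:main}
For copying grammars of dimension $d$ and homogeneous models with $h$ hidden
states, there are algorithms using fair random bits that do the following.
\begin{enumerate}
\item Given $\varepsilon,\delta\in(0,1)$, return a number in
$[(1-\varepsilon)Z,(1+\varepsilon)Z]$ with probability at least $1-\delta$, in time
$N^{O(d^4+dh^2)}\operatorname{poly}(1/\varepsilon,\log(1/\delta))$.
\item If $Z>0$, return a word with distribution exactly $\pi$, in expected time
$N^{O(d^4+dh^2)}$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:coll} to~\ref{sec:perfect}. We first show that
the hypotheses are needed.

\begin{proposition}\label{prop:limits}
There is a fixed copying grammar $G_0$ of dimension $2$ over $\{0,1,\#\}$ with the
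following properties.
\begin{enumerate}
\item Deciding $Z>0$ is NP-hard when the letters are independent with
position-dependent distributions, and also for homogeneous models with $h$
unbounded.
\item Encode each letter by a separator bit and a value bit. For infinitely many
$n$, every DNNF for the words of length $n$ of $G_0$ has size
$2^{\Omega(\sqrt n)}$.
\end{enumerate}
Moreover, deciding $Z>0$ is NP-hard for $h=m=1$ when the grammar is part of the
input and $d$ is unbounded.
\end{proposition}

\begin{proof}
The grammar $G_0$ starts from a pair $(x,x)$ with $x$ a binary word. It repeatedly
replaces $(x,s)$ by one of
\[
(x,\ s\#x\#y\#z),\qquad(x,\ s\#y\#x\#z),\qquad(x,\ s\#y\#z\#x),
\]
where $(y,z)$ is any pair of binary words. Finally it outputs the second component.

Take a CNF with $v$ variables and $k$ clauses of three literals, repetitions
allowed. Let $n=v+3k(v+1)$, and prescribe the separators so that there are $3k+1$
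binary fields of length $v$. The fields after the first correspond to the $3k$
literals. In each of them, prescribe the one bit that makes its literal true. A
word of $G_0$ with first field $x$ meets these prescriptions for some choice of the
other fields if and only if $x$ satisfies the formula. Position-dependent
distributions can express the prescriptions, and $n$ hidden states can store the
position. This proves the first item.

Fixing variables of a DNNF and quantifying them existentially do not increase its
size \cite{Darwiche}. So a DNNF for the words of length $n$ gives one for the
formula. By \cite{BCMS} there is an infinite family of 2-CNFs with $O(v)$ clauses
whose DNNFs have size $2^{\Omega(v)}$. For these $n=O(v^2)$, which proves the second
item.

For the last claim, take a connected graph on $v$ vertices and a walk of polynomial
length through all its edges. A grammar of dimension $v$ can choose one of three
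letters for each vertex and write these letters along the walk. If the Markov chain
forbids exactly the repetition of a letter, then $Z>0$ if and only if the graph is
3-colourable.
\end{proof}

An FPRAS decides $Z>0$ with bounded error. So does a sampler, if we stop it after
twice its expected time bound and check its output. In the hard cases above, either
would therefore imply $\mathrm{NP}=\mathrm{RP}$.

\section{Sampling Markov Sequences under Ambiguous Grammars}

\subsection{The weakly ambiguous case is \#P-hard}

\begin{proposition}\label{prop:weak}
Given $n$ in unary and a weakly ambiguous CFG in Chomsky normal form, computing $Z$
is \#P-hard, even for the uniform model on three letters.
\end{proposition}

\begin{proof}
Counting the models of a DNF is \#P-hard \cite{Valiant}. Take a DNF with $k$ terms
and $v\ge1$ variables. Use the rules $B_0\to0$, $B_1\to1$, $A_{1,0}\to\#$, and
$A_{j,0}\to A_{j-1,0}A_{1,0}$ for $2\le j\le k$. For $1\le i\le v$, add
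$A_{j,i}\to A_{j,i-1}B_b$ whenever term $j$ allows the value $b$ for variable $i$.
Finally add $S\to A_{k+1-j,0}A_{j,v}$ for $1\le j\le k$.

We have $L(A_{j,i})\subseteq\#^j\{0,1\}^i$, and $L(S)$ consists of the words
$\#^{k+1}x$ with $x$ a model. The languages of the non-terminals are thus pairwise
disjoint. For $n=k+1+v$, the number of models is $3^nZ$.
\end{proof}

The recurrence in \cite{RP} assumes that when two derivations split a word at
different points, some non-terminal derives the factor between those points. Weak
ambiguity does not imply this. A grammar with just the derivations $a(b(cd))$ and
$((ab)c)d$ has no non-terminal for $bc$.

\subsection{Collisions between patterns}\label{sec:coll}

\paragraph{Words as points:}
A \emph{profile} is a tuple $\lambda=(\ell_1,\dots,\ell_k)$ of positive integers
with $k\le d$ and $|\lambda|:=\sum_i\ell_i\le n$. Let $W_\lambda$ be the set of
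tuples of words with these lengths. Put $\val(w)=\sum_iw_i\beta^{i-1}$. Applying
$\val$ to each component identifies $W_\lambda$ with a subset of $\Q^k$.
Hyperplanes are always affine.

A \emph{pattern} $p$ is a word over $\A\cup\{\xi_1,\dots,\xi_k\}$, and $p(y)$ is the
result of substituting $y\in W_\lambda$. The \emph{length} of $p$ is that of $p(y)$.
The identity $\val(uv)=\val(u)+\beta^{|u|}\val(v)$ associates with $p$ an affine form
$[p]$ on $\Q^k$, with $[p](y)=\val(p(y))$. Throughout, $\eta=1/(2n)$.

\begin{lemma}\label{lem:subspace}
Let $\nu$ be a probability distribution on patterns of a common length at most $n$,
and let $V\subseteq\Q^k$ be a nonempty affine subspace. There is a set of
$n^{O(d^2)}$ hyperplanes, none containing $V$, with the following property. For each
$y\in W_\lambda\cap V$ lying on none of them, there is a set of patterns of
$\nu$-mass at least $1-\eta$ within which $p(y)=p'(y)$ implies $[p]=[p']$ on $V$.
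\end{lemma}

\begin{proof}
The plan is to write each collision as a linear combination of relations from a
polynomial-size list, involving only $O(d^2)$ extra unknowns, and then to eliminate
these unknowns.

\emph{Step 1: heavy pieces.}
A \emph{piece} of a pattern is a sequence of consecutive symbols in it, possibly
empty. Two pieces are equivalent if they have the same length and their forms agree
on $V$. Equivalence is compatible with concatenation, and equivalent pieces spell
the same word at every $y\in W_\lambda\cap V$. Call a class, and its members,
\emph{heavy} if the patterns having a piece in that class have mass at least
$\theta=\eta/((k+1)n^2)$. The empty piece is heavy. A pattern has at most $n^2$
pieces, so there are at most $n^2/\theta=n^{O(1)}$ heavy classes. Fix a
representative of each.

The first family of hyperplanes consists of the nonempty sets $\{[g]=[g']\}$, for
distinct representatives $g,g'$ of equal length. Let $y\in W_\lambda\cap V$ avoid
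this family. Then any word is spelled at $y$ by at most one heavy class.

Call a piece $g$ \emph{internal} if $g(y)$ is a factor of some $y_i$. Call a pattern
\emph{regular} if all its internal pieces are heavy. In an irregular pattern, choose
an internal piece $g$ that is not heavy and has as few symbols as possible. Then
$g=g's$, where $g'$ is heavy and $s$ is one symbol. There are at most $n^2$ choices
for the word $g(y)$. Given this word, there are at most $k+1$ choices for $s$. These
choices determine $g'(y)$, hence the class of $g'$, hence the class of $g$. The
irregular patterns therefore have mass at most $(k+1)n^2\theta=\eta$. The regular
patterns will be the required set.

\emph{Step 2: marked prefixes.}
The \emph{centre} of $y_i$ is its letter at position $c=\lceil\ell_i/2\rceil$. We
mark $3k+1$ families of prefixes of $y_i$, where $j$ ranges over $1,\dots,k$:
\begin{itemize}
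\item[(0)] the prefix of length $c-1$;
\item[(1$_j$)] the prefixes followed in $y_i$ by an occurrence of $y_j$ that covers
the centre;
\item[(2$_j$)] the prefixes whose complementary suffix covers the centre and is a
prefix of $y_j$;
\item[(3$_j$)] the prefixes that cover the centre and are suffixes of $y_j$.
\end{itemize}
We claim that each family is contained in $ur^*$ for some words $u,r$ of length at
most $n$.

We use a standard fact. Suppose that a word $v$ has occurrences starting at
$t_1\le t_2\le t_3$, with $0<t_3-t_1\le|v|$. Let $z$ be the factor from $t_1$ up to
$t_2$, and $z'$ the factor from $t_2$ up to $t_3$. Both $zz'$ and $z'z$ are prefixes
of $v$. Hence $z$ and $z'$ commute, and $z$ is a power of the primitive root of
$zz'$.

Families with at most one member are trivial. For the others, take $t_1,t_3$ from the
two extreme members. For (1$_j$), use $v=y_j$. For (2$_j$), let $v$ be the shortest
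complementary suffix. It begins all the others, it has length at least $c$, and the
starting points differ by less than $c$. For (3$_j$), let $v$ be the shortest member.
It ends all the others, it has length at least $c$, and the end points differ by at
most $\ell_i-c\le c$, so the mirror image of the fact applies. This proves the claim.

\emph{Step 3: a list of relations.}
For each $i$ and each family, introduce two unknowns $\zeta,\zeta'$. There are
$k'=2k(3k+1)$ new unknowns in all. Let $\zeta^y\in\Q^{k'}$ assign to each pair the
values $\val(u),\val(r)$ from Step~2. Let $\mathcal B$ consist of $0$ and all forms
\[
\zeta+\beta^{e_1}\Bigl(\sum_{j=0}^{e_2-1}\beta^{je_3}\Bigr)\zeta'-\beta^{e_4}[g],
\]
where $(\zeta,\zeta')$ is one of the pairs, $g$ is a heavy representative, and
$e_1,\dots,e_4\in\{0,\dots,n\}$. Step~2 gives the following statement.
\begin{quote}
$(*)$ If $g$ is heavy and the word $b\,g(y)$ is a marked prefix, then some form in
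$\mathcal B$ takes the value $\val(b)$ at $(y,\zeta^y)$.
\end{quote}
Let $\Psi$ consist of all forms $\xi_i-B-\beta^{e_1}[g]-\beta^{e_2}B'$, where
$B,B'\in\mathcal B$, $g$ is a heavy representative and $e_1,e_2\in\{0,\dots,n\}$. We
regard all forms as functions on $V\times\Q^{k'}$. The list $\Psi$ does not depend on
$y$, and $|\Psi|=n^{O(1)}$ because $k\le n$.

\emph{Step 4: decomposing a collision.}
Let $p,p'$ be regular with $p(y)=p'(y)$. We claim that $[p]-[p']$ is a linear
combination of members of $\Psi$ that vanish at $(y,\zeta^y)$.

Each pattern cuts the common word into intervals, one per symbol. We split both
patterns at their common cuts and treat the parts separately, so we may assume that
there is no common interior cut. If one side is a single variable, both sides are
internal, hence heavy, hence equivalent, and the difference is zero. If both sides
are single letters, the difference is again zero.

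In the remaining case each side has at least two symbols. Let $J_1,\dots,J_s$ be the
intervals, from left to right, that are not contained in an interval of the other
pattern. Then $s\ge2$. For $t<s$, the right end of $J_t$ lies strictly inside an
interval of the other pattern, and that interval is $J_{t+1}$. So the $J_t$ alternate
between the two patterns, and consecutive ones overlap. Each $J_t$ has a cut in its
interior, so it is an occurrence of a variable $\xi_{i_t}$. Let $b_t$ be the word on
$J_t\cap J_{t+1}$, and let $b_0,b_s$ be empty. Since $J_{t-1}$ and $J_{t+1}$ belong to
the same pattern, they do not overlap, and
\begin{equation}\label{eq:overlap}
y_{i_t}=b_{t-1}\;g_t(y)\;b_t .
\end{equation}
Here $g_t$ consists of the symbols of the other pattern that lie within $J_t$. This
piece and its prefixes are internal, hence heavy.

For $2\le t\le s$, there is a prefix $g$ of $g_t$ such that $b_{t-1}g(y)$ is marked:
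\begin{itemize}
\item if the centre of $y_{i_t}$ lies in $b_{t-1}$, take $g$ empty and use (3$_j$)
with $j=i_{t-1}$;
\item if it lies in $b_t$, take $g=g_t$ and use (2$_j$) with $j=i_{t+1}$;
\item otherwise stop $g$ just before the symbol covering the centre, and use (0) or
(1$_j$).
\end{itemize}
By $(*)$, there are $B_1,\dots,B_{s-1}\in\mathcal B$ with
$B_t(y,\zeta^y)=\val(b_t)$. Put $B_0=B_s=0$. By \eqref{eq:overlap}, the forms
\[
\psi_t=\xi_{i_t}-B_{t-1}-\beta^{|b_{t-1}|}[g_t]-\beta^{\ell_{i_t}-|b_t|}B_t\ \in\Psi
\]
vanish at $(y,\zeta^y)$. Let $o_t$ be the number of letters before $J_t$. Consider
$\sum_t\pm\beta^{o_t}\psi_t$, with the sign $+$ exactly when $J_t$ belongs to $p$.
Since $o_{t+1}=o_t+\ell_{i_t}-|b_t|$ and the signs alternate, every $B_t$ cancels.
What remains is $[p]-[p']$, as claimed.

\emph{Step 5: elimination.}
Consider each subset of $\Psi$ of size at most $k+k'+1$ whose span contains a nonzero
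function that does not depend on the new unknowns. Choose one such function and extend
it from $V$ to an affine form on $\Q^k$. If its zero set is nonempty, put this set in
the second family. This gives $n^{O(d^2)}$ hyperplanes, none containing $V$, and they
do not depend on $y$.

Suppose that in Step~4 the form $[p]-[p']$ is nonzero on $V$. Among the members of
$\Psi$ vanishing at $(y,\zeta^y)$, choose a basis of their span. It has at most
$k+k'+1$ elements and its span contains $[p]-[p']$, so it is one of the subsets just
considered. The function chosen for it vanishes at $y$. Hence $y$ lies on a hyperplane
of the second family. The two families together prove the lemma.
\end{proof}

\begin{lemma}\label{lem:generic}
There is an absolute integer constant $c_0$ such that the following holds with
$\Gamma=n^{c_0d^3}$. Let $x\in W_\lambda$, and let $\nu$ be a distribution on patterns
of a common length at most $n$ whose values at $x$ are pairwise distinct. There is a
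set of at most $\Gamma$ hyperplanes, none containing $x$, such that for each
$y\in W_\lambda$ lying on none of them, the map $p\mapsto p(y)$ is injective on a set
of $\nu$-mass at least $1-\eta$.
\end{lemma}

\begin{proof}
Build a tree of affine subspaces containing $x$, with root $\Q^k$. At a node $V$, apply
Lemma~\ref{lem:subspace}. For each resulting hyperplane $H$, output $H$ if $x\notin H$,
and create the child $V\cap H$ otherwise. The dimension drops at each step, so
$n^{O(d^3)}$ hyperplanes are output.

Let $y$ avoid them, and let $V$ be a node of least dimension containing $y$. Then $y$
avoids all the hyperplanes produced at $V$. Within the set given by
Lemma~\ref{lem:subspace}, the equality $p(y)=p'(y)$ implies $[p]=[p']$ on $V$. It
follows that $p(x)=p'(x)$, and so $p=p'$.
\end{proof}

\subsection{Replacing a subtree}

A \emph{context} from a profile $\lambda$ to a profile $\lambda'$ is a tuple $C$ of
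patterns, with lengths $\lambda'$, in which every variable of $\lambda$ occurs. It
defines a map $W_\lambda\to W_{\lambda'}$ that is the restriction of an affine map.

\paragraph{Markov dependencies:}
For $x,y\in W_\lambda$, let $\sigma(x,y)$ be the largest $s\in[0,1]$ such that
$P(p(y))\ge sP(p(x))$ for all patterns $p$ of length $n$. This quantity is used only in
the analysis. From the definition,
\begin{equation}\label{eq:sigma}
\sigma(x,x)=1,\qquad \sigma(x,z)\ge\sigma(x,y)\sigma(y,z),\qquad
\sigma(C(x),C(y))\ge\sigma(x,y).
\end{equation}

For a word $u$, let $\Phi(u)$ be the ordered product of the matrices $T$ over its
factors of length $m+1$. This is the identity if there are no such factors. The
\emph{type} of $x\in W_\lambda$ records the following for each component $x_i$:
\begin{itemize}
\item its first and last $\min(m,\ell_i)$ letters;
\item which entries of $\Phi(x_i)$ are zero, and $\lfloor\log_{1+1/n}\phi\rfloor$ for
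each nonzero entry $\phi$.
\end{itemize}
Nonzero entries lie between $2^{-nN}$ and $(h2^N)^n$, and $\beta^m\le N$. So each
profile has $N^{O(dh^2)}$ types, and types are computable in polynomial time. We claim
that
\begin{equation}\label{eq:type}
\sigma(x,y)\ge1/e\quad\text{whenever $x$ and $y$ have the same type.}
\end{equation}
In the product defining $P(p(x))$, the windows inside an occurrence of $\xi_i$
contribute $\Phi(x_i)$. The other windows and the initial vector depend only on $p$ and
the recorded letters. Thus $P(p(x))$ and $P(p(y))$ are values of one polynomial in the
entries of the matrices $\Phi$, with nonnegative coefficients and degree at most $n$.
Corresponding entries differ by a factor at most $1+1/n$, which gives \eqref{eq:type}.

\paragraph{Penalties:}
A \emph{penalty} is a function $a(y)=\sum_Ha_H\mathbf 1[y\in H]$, where the sum is over
finitely many hyperplanes and $a_H>0$. Its \emph{mass} is $\sum_Ha_H$. Define
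\[
D_n=0,\qquad D_{\ell-1}=\frac{D_\ell}{1-\eta}+n\beta\Gamma,\qquad D=2n^2\beta\Gamma .
\]
Since $(1-\eta)^n\ge1/2$, we have $D_n\le\dots\le D_1\le D$. A \emph{penalty at}
$x\in W_\lambda$ is a penalty of mass at most $D_{|\lambda|}$ with $a(x)=0$. For such a
penalty put
\[
F_{x,a}(y)=\sigma(x,y)\,e^{-a(y)} .
\]

\begin{definition}
A function $F:W_\lambda\to[0,\infty)$ is admissible if, for every $x\in W_\lambda$,
there is a penalty $a$ at $x$ such that $F(y)\ge F(x)F_{x,a}(y)$ for all
$y\in W_\lambda$.
\end{definition}

The weight $P$ on $\A^n$ is admissible, with $a=0$. Each $F_{x,a}$ is admissible as
well. To see this at a point $x'$, let $a'$ be $a$ without the hyperplanes through $x'$.
Then $a(y)\le a(x')+a'(y)$, and \eqref{eq:sigma} gives
$F_{x,a}(y)\ge F_{x,a}(x')F_{x',a'}(y)$.

Write $F(X)=\sum_{z\in X}F(z)$ for a set $X$. For $x\in Y\subseteq W_\lambda$, put
\[
R(Y,x)=\inf\{F_{x,a}(Y): a\text{ is a penalty at }x\}.
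\]
The next lemma replaces the injectivity that holds in the context-free case.

\begin{lemma}\label{lem:exchange}
Let $\C$ be a set of contexts from $\lambda$ to $\lambda'$, where
$|\lambda|<|\lambda'|$. Let $x\in Y\subseteq W_\lambda$, and let $F$ be admissible on
$W_{\lambda'}$. The sets $\C(x)=\{C(x):C\in\C\}$ and $\C(Y)=\{C(y):C\in\C,\,y\in Y\}$
satisfy
\[
R(Y,x)\,F(\C(x))\le4n^d\,F(\C(Y)).
\]
\end{lemma}

\begin{proof}
Put $U=F(\C(x))$ and assume $U>0$. By discarding contexts, we may assume that the tuples
$C(x)$ are distinct. Let $\nu(C)=F(C(x))/U$. Concatenate the components of each context
and apply Lemma~\ref{lem:generic}. Let $\mathcal H$ be the resulting set of hyperplanes,
and let $Y'$ be the set of points of $Y$ on none of them. Then $x\in Y'$. For each
$y\in Y'$, the map $C\mapsto C(y)$ is injective on a set $\C_y$ of mass
$\gamma_y\ge1-\eta$.

Let $a_C$ be the penalty at $C(x)$ given by admissibility, and put
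$\bar a(y)=\sum_C\nu(C)\,a_C(C(y))$. The preimage under $C$ of a hyperplane avoiding
$C(x)$ is either empty or a hyperplane avoiding $x$. Hence $\bar a$ is a penalty of mass
at most $D_{|\lambda'|}$, and $\bar a(x)=0$. For $y\in Y'$, admissibility,
\eqref{eq:sigma} and Jensen's inequality give
\begin{align*}
\sum_{C\in\C_y}F(C(y))
&\ge U\sigma(x,y)\sum_{C\in\C_y}\nu(C)e^{-a_C(C(y))}\\
&\ge U\sigma(x,y)\,\gamma_y\,e^{-\bar a(y)/\gamma_y}
\ \ge\ \frac U2\,\sigma(x,y)\,e^{-\bar a(y)/(1-\eta)} .
\end{align*}
A given tuple $z$ equals $C(y)$ for at most $n^d$ tuples $y$, because each $y_i$ must be
a factor of length $\ell_i$ of a component of $z$. Summing over $y\in Y'$ yields
\[
n^dF(\C(Y))\ge\frac U2\,s,\qquad\text{where}\quad
s=\sum_{y\in Y'}\sigma(x,y)e^{-\bar a(y)/(1-\eta)} .
\]
The term $y=x$ shows that $s\ge1$.

Now let $a=\bar a/(1-\eta)+n\beta\sum_{H\in\mathcal H}\mathbf 1_H$. It vanishes at $x$
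and has mass at most $D_{|\lambda'|-1}\le D_{|\lambda|}$, so it is a penalty at $x$.
Therefore $R(Y,x)\le F_{x,a}(Y)\le s+\beta^ne^{-n\beta}\le2s$, and the lemma follows.
\end{proof}

\subsection{Estimating the normalization constant}

\paragraph{Normal form:}
We may assume that all derived components are nonempty, that every variable of a rule
occurs in it, and that every argument of a rule has smaller total length than its
result. The transformation is routine (compare \cite{Seki}), and we recall it.

For disjoint sets $I,J$ of components of $A$, introduce a symbol $A_{I,J}$. It derives
the restrictions to $I$ of the tuples of $L(A)$ that are nonempty on $I$ and empty on
$J$. To obtain its rules, take a rule for $A$ and the variables occurring in its
components $I\cup J$. Declare each of these variables empty or nonempty, in all possible
ways, and erase the empty ones. Keep the choices for which the components in $J$ vanish
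and those in $I$ do not. The declarations determine the indices of the arguments. A
symbol with $I=\emptyset$ derives either the empty tuple or nothing, and is removed after
the usual productivity test. The start symbol is $S_{\{1\},\emptyset}$.

The only rules that now fail to increase the length have one argument, no letter, and
each variable once. There are $2^{O(d^2)}$ such maps, and they are closed under
composition. We eliminate them like the chain rules of a CFG. All this takes time
$N^{O(d^2)}$. By induction, a derivation of a tuple of total length $\ell$ now has at
most $2\ell-1$ nodes.

\paragraph{Canonical trees:}
A \emph{cell} is a triple $q=(A,\lambda,o)$, where $\lambda$ is a profile for $A$ and
$0\le o\le n-|\lambda|$. Its size is $|\lambda|$, its language is
$L_q=L(A)\cap W_\lambda$, and its \emph{slot} is $\{o+1,\dots,o+|\lambda|\}$. The root
cell is $(S,(n),0)$. Slots are not positions in the final word. They only serve to keep
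random choices independent.

A \emph{split} of $q$ is a rule $A\to f(B_1,\dots,B_r)$ together with profiles
$\lambda_i$ for the arguments that give the result the profile $\lambda$. Its child
cells are $(B_1,\lambda_1,o)$ and $(B_2,\lambda_2,o+|\lambda_1|)$, when these arguments
are present. Their slots are disjoint proper subsets of the slot of $q$. A split and a
result determine the arguments.

Fix an order on the splits. The \emph{canonical split} of $z\in L_q$ is the first one
that produces $z$ from arguments in the child languages. Following canonical splits
gives a tree $t(q,z)$, whose nodes are pairs of a cell and a tuple. No cell occurs twice
in it. All its tuples consist of factors of the components of $z$, so dynamic programming
over such tuples finds $t(q,z)$ in time $N^{O(d^2)}$. At the root cell we write $t(w)$.

\paragraph{Dynamic programming:}
Set
\[
\Delta=(2dD)^2,\qquad \rho=(\Delta+1)^d,\qquad K=400\,n^{d+1}.
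\]
For $y\in W_\lambda\subseteq\Q^k$, let $v(y)$ be the vector of the values at $y$ of all
monomials of degree at most $\Delta$. It is nonzero and has at most $\rho$ entries.

A \emph{run} treats the cells of size less than $n$ by increasing size, and then the
root. For each cell $q$ it builds a set of \emph{candidates} with multiplicities $M'_q$.
Except at the root, it then thins them to a \emph{pool} with multiplicities $M_q$. Absent
tuples have multiplicity zero.
\begin{enumerate}
\item For each split, and each choice of arguments from the pools of its child cells,
form the result $z$. If the split is canonical for $z$, make $z$ a candidate, and let
$M'_q(z)$ be the product of the multiplicities of the arguments. The empty product is
$1$.
\item Group the candidates by type and multiplicity.
\item From each group, repeatedly remove a maximal subset whose vectors $v(y)$ are
linearly independent, chosen greedily in a fixed order. Call these subsets
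\emph{layers}, and list the group layer by layer.
\item Cut this list into consecutive blocks: $K\rho$ blocks of size $1$, then $K\rho$ of
size $2$, then $K\rho$ of size $4$, and so on. Pad the last block with blanks.
\item In each block choose one place uniformly, with fresh random bits. If it holds a
tuple $z$ and the block has size $b$, put $z$ in the pool with $M_q(z)=bM'_q(z)$.
\end{enumerate}
At the root only step 1 is performed. The run returns
$\widehat Z=\sum_wM'(w)P(w)$, where $M'$ denotes the multiplicities at the root.

The layers ensure that a tuple is thinned only when many other candidates can replace it.

\begin{lemma}\label{lem:layers}
If a candidate $x$ of $q$ lies in a block of size $b\ge2$, then for every penalty $a$ at
$x$,
\[
b\,M'_q(x)\le\frac{15}K\sum_yM'_q(y)\,F_{x,a}(y).
\]
\end{lemma}

\begin{proof}
At least $K\rho(b-1)\ge K\rho b/2$ tuples precede $x$ in its list, and a layer has at
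most $\rho$ elements. So $x$ lies in a layer of number $j\ge Kb/2$. The vector $v(x)$ is
in the span of each of the first $j$ layers.

We claim that each of these layers contains a tuple $y$ with $a(y)<1$. Suppose that one
does not. Draw $\Delta$ hyperplanes of $a$ independently, with probabilities proportional
to $a_H$. A given point of the layer lies on none of them with probability at most
$e^{-\Delta/D}$. Since $\ln\rho\le d\sqrt\Delta=2d^2D<\Delta/D$, some outcome covers the
whole layer. The product of the $\Delta$ corresponding affine forms has degree at most
$\Delta$ and vanishes on the layer, but not at $x$. This contradicts the fact that $v(x)$
is in the span of the layer.

By \eqref{eq:type}, each of the $j$ tuples so found contributes at least $M'_q(x)e^{-2}$
to the sum. The lemma follows because $2e^2<15$.
\end{proof}

\paragraph{Planted runs:}
Let $w\in L(S)\cap\A^n$. The run \emph{planted at $w$} differs from an ordinary run in
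one respect: for every non-root node $(q,x)$ of $t(w)$, the block of $q$ containing $x$
is forced to choose $x$. By induction, $x$ is indeed a candidate. Write $\E_w$ for
expectation in this run.

In an ordinary run, $M'(w)$ is zero unless all these choices happen. When they do,
$M'(w)$ is the product of the sizes of the blocks concerned. So $M'(w)$ is the likelihood
ratio of the planted run to the ordinary one. For any function $g$ of the run,
\begin{equation}\label{eq:plant}
\E[M'(w)\,g]=\E_w[g].
\end{equation}

\begin{lemma}\label{lem:planted}
For every $w\in L(S)\cap\A^n$, every cell $q$ treated by the run, and every admissible
function $F$ on its profile,
\[
\E_w\sum_zM'_q(z)F(z)\le2F(L_q).
\]
\end{lemma}

\begin{proof}
We use induction on the size of $q$. Write $\mu'_q=\E_wM'_q$ and $\mu_q=\E_wM_q$. The
pool of a cell depends only on the random bits of cells whose slots lie within its own.
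The two child pools of a split are therefore independent. Hence
\begin{equation}\label{eq:product}
\mu'_q(z)=\prod_i\mu_{q_i}(z_i),
\end{equation}
where the $(q_i,z_i)$ are the children of $(q,z)$ in its canonical tree.

Let $q'$ be a smaller cell. If $(q',x)$ is not a node of $t(w)$, then
$\mu_{q'}(x)\le\mu'_{q'}(x)$, because the block of $x$ either chooses uniformly or is
forced to choose another tuple. If $u=(q',x)$ is a node of $t(w)$, then
Lemma~\ref{lem:layers} gives, for every penalty $a$ at $x$ and in every outcome,
\[
M_{q'}(x)\le M'_{q'}(x)+\frac{15}K\sum_yM'_{q'}(y)F_{x,a}(y).
\]
Take expectations, apply the induction hypothesis to $F_{x,a}$, and take the infimum over
$a$. We obtain
\begin{equation}\label{eq:atom}
\mu_{q'}(x)\le\mu'_{q'}(x)+\frac{30}KR_u,\qquad R_u:=R(L_{q'},x).
\end{equation}

For a set $I$ of nodes of $t(w)$, let $X_I$ be the set of $z\in L_q$ such that the
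members of $I$ are non-root nodes of $t(q,z)$, none an ancestor of another. Expanding
\eqref{eq:product} and \eqref{eq:atom} down the tree $t(q,z)$ gives
\begin{equation}\label{eq:expand}
\mu'_q(z)\le\sum_{I:\,z\in X_I}\ \prod_{u\in I}\frac{30}KR_u .
\end{equation}

Fix $I=\{u_1,\dots,u_s\}$ with $X_I\ne\emptyset$, and write $u_j=(q_j,x_j)$. In the trees
$t(q,z)$ with $z\in X_I$, replace the subtrees at $u_1,\dots,u_j$ by derivations of
arbitrary members of $L_{q_1},\dots,L_{q_j}$. Let $X_j\subseteq L_q$ be the set of
resulting tuples, so that $X_0=X_I$. Cutting out the subtree at $u_j$ from the trees that
define $X_{j-1}$ gives a set $\C$ of contexts with $\C(x_j)=X_{j-1}$ and
$\C(L_{q_j})=X_j$. By Lemma~\ref{lem:exchange}, $R_{u_j}F(X_{j-1})\le4n^dF(X_j)$. Chaining
these inequalities gives
\[
F(X_I)\prod_{u\in I}R_u\le(4n^d)^{|I|}F(L_q).
\]
The tree $t(w)$ has fewer than $2n$ nodes, so \eqref{eq:expand} yields
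\[
\sum_z\mu'_q(z)F(z)\le\Bigl(1+\frac{120\,n^d}K\Bigr)^{2n}F(L_q)
\le e^{0.6}F(L_q)\le2F(L_q).\qedhere
\]
\end{proof}

Apply the lemma at the root with $F=P$. Together with \eqref{eq:plant}, this gives
\begin{equation}\label{eq:moments}
\E_w\widehat Z\le2Z\ \text{ for every }w,\qquad \E\widehat Z=Z,\qquad
\E\widehat Z^2=\sum_wP(w)\,\E_w\widehat Z\le2Z^2 .
\end{equation}

\paragraph{Complexity:}
A cell has at most $\beta^n$ candidates, so block sizes are powers of two not exceeding
$\beta^n$. Nonzero multiplicities are therefore powers of two not exceeding
$\beta^{2n^2}$, and a cell has $N^{O(dh^2)}$ groups. A group has at most
$K\rho(1+n\log_2\beta)$ blocks, and $\rho=N^{O(d^4)}$. Hence every pool has size
$N^{O(d^4+dh^2)}$, in every outcome.

There are $N^{O(d^2)}$ cells and splits, and each split combines at most two pools. The
layers are found by Gaussian elimination on integers of $O(\Delta n\log\beta)$ bits. So a
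run, ordinary or planted, takes $N^{O(d^4+dh^2)}$ bit operations in the worst case.

By \eqref{eq:moments} and Chebyshev's inequality, the mean of
$\lceil4/\varepsilon^2\rceil$ runs is within $\varepsilon Z$ of $Z$ with probability at
least $3/4$. Taking the median of $O(\log(2/\delta))$ such means proves the first part of
Theorem~\ref{thm:main}.

\subsection{Perfect sampling}\label{sec:perfect}

\paragraph{A rapidly mixing chain:}
Assume $Z>0$. We define a Markov chain on the support of $\pi$. From the word $w$, perform
a run planted at $w$, and let $X>0$ be its output. Independently perform an ordinary run,
with root multiplicities $M'$ and output $Y$. Select the word $w'$ with probability
$M'(w')P(w')/(X+Y)$ and move to it. With the remaining probability, stay at $w$.

By \eqref{eq:plant}, the probability of selecting $w'$ is
\[
P(w')\;\E\frac1{X_w+X_{w'}},
\]
where $X_w$ and $X_{w'}$ are the outputs of independent runs planted at $w$ and $w'$. The
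expectation is symmetric in $w$ and $w'$, so the chain is reversible for $\pi$. By
Jensen's inequality and \eqref{eq:moments}, the expectation is at least $1/(4Z)$. Every
transition to $w'$ thus has probability at least $\pi(w')/4$. Whatever the initial law,
the law $p_t$ after $t$ steps satisfies
\begin{equation}\label{eq:mix}
p_t(w)\le\pi(w)+(3/4)^t .
\end{equation}

To start the chain, repeat ordinary runs until $\widehat Z>0$, and take the first root
candidate of positive weight. Each attempt succeeds with probability at least
$(\E\widehat Z)^2/\E\widehat Z^2\ge1/2$.

\paragraph{Removing the error:}
Let $\tau=N^{O(d^4+dh^2)}$ be an integer that bounds the time of a run, as well as
$n\log_2\beta$ and $\log_2(1/\pi(w))$ on the support of $\pi$. By enumerating all words
and all sequences of random bits of a run, we can compute $\pi$, the initial law and the
transition matrix exactly, and then $p_t$. This takes time polynomial in $2^\tau$ and $t$.

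Let $c$ be an integer constant and put $\kappa=2^{-c\tau}$ and $t=3(c+1)\tau$. By
\eqref{eq:mix}, $p_t\le(1+\kappa)\pi$. Hence
\[
\pi'=\frac{\pi-(1-\kappa)p_t}{\kappa}
\]
is a probability distribution. With probability $1-\kappa$, the sampler returns the state
of the chain after $t$ steps. With probability $\kappa$, it computes $\pi'$ and samples
from it. The output has law exactly $\pi$.

\paragraph{Complexity:}
A choice with explicit rational probabilities can be made from fair bits by rejection, in
expected time polynomial in their bit length. The first branch therefore takes expected
time $\tau^{O(1)}$. The second takes expected time at most $(2^\tau t)^{c_1}$, for an
absolute integer constant $c_1$ that does not depend on $c$. With $c=2c_1$, its
contribution to the expectation is $O(1)$. This completes the proof of
Theorem~\ref{thm:main}.

\section{Conclusion}

Homogeneous Markov models with boundedly many hidden states can be sampled perfectly, in
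expected polynomial time, under every copying grammar of bounded dimension, however
ambiguous. The normalization constant admits an FPRAS, while computing it exactly is
\#P-hard even for weakly ambiguous CFGs. Position-dependent transitions, unboundedly many
hidden states and unbounded dimension each make the problem NP-hard.

The algorithms are not practical as they stand. The exponent is large, and the perfect
sampler has a branch of exponential cost, taken with exponentially small probability. A
better bound in Lemma~\ref{lem:generic} would directly reduce the exponent.

\end{document}
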